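\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{sectsty}
\sectionfont{\bfseries\large\sffamily}
\subsectionfont{\bfseries\sffamily\normalsize}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\begin{center}
\Large\bf A Short Projection Proof of Design-Based Coverage for Matched Difference-in-Differences
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
\noindent
Heng, Huang, and Kang (2025) proposed a confidence interval for the sample average difference-in-differences (DID) ratio in matched pairs with general treatments. Their main theorem states that it has at least nominal asymptotic coverage under three design assumptions and three regularity conditions. The established route to such results is to find the limit of the variance estimator. We give a short proof that avoids this step. The estimator is a residual sum of squares. After the unknown vector of pair-level effects is added to its $L$ regressors, Pythagoras' theorem bounds it below by the true variance minus a projection of rank at most $L+1$, and one trace computation shows that this projection is negligible. The proof applies whenever the estimator is defined, $L$ is fixed, no pair dominates the variance, and treatment trajectories are assigned within pairs by independent fair coins. We derive the last property for exactly matched pairs from an explicit form of the design assumptions. The original conditions on fourth moments, bounded regressors, and convergence of finite-population averages are not needed. Under the same randomization, the argument also yields a finite-sample coverage bound.
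\end{abstract}

\section{Introduction}

Difference-in-differences (DID) compares changes in outcomes between units whose treatments evolve differently. \citet{heng2025} developed a design-based version for binary, ordinal, and continuous treatments. Units are paired by non-bipartite matching, and each pair supplies a ratio of the DID in outcomes to the DID in doses. The average $\widehat\tau$ of these ratios estimates a finite-population effect $\tau$. Their main result (their Theorem~1) states that the Wald interval built from a covariate-adjusted variance estimator $S^2(Q)$ is asymptotically valid. Their note contains no written proof, but it indicates one: find the probability limit of $\mathrm{Var}(\widehat\tau)/S^2(Q)$ (their Lemma~1), and then apply a finite-population central limit theorem \citep{li2017}.

This route goes back to \citet[Theorems~1 and~2]{fogarty2018}, who introduced $S^2(Q)$ for finely stratified experiments as a generalization of the paired estimator studied by \citet{imai2008}. Related results for inexact matching and continuous doses appear in \citet{zhu2023} and \citet{frazier2024}. More recently, \citet{bai2026} obtained coverage for graph-Laplacian variance estimators by showing that they are biased upward and concentrate around their means, under a weaker fourth-moment condition. They also analyzed Fogarty's estimator in a setting with vanishing leverages. \citet{chenfeng2026} allowed high leverage in paired experiments, for regression-adjusted point estimators that differ from $\widehat\tau$. To find a limit for $S^2(Q)$, one has to control its leverage weights, a quadratic form in the pair-level effects, a quadratic form in the randomization noise, and their cross term. The moment and convergence conditions serve this purpose.

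Coverage, however, requires only a lower bound on $S^2(Q)$. We obtain one by treating the unknown effects as an additional regressor and absorbing the leverage weights into the other regressors. The effects and the cross term then disappear. No variance of a quadratic form is computed, no leverage is estimated, and no finite-population average has to converge. To our knowledge, this argument has not been used for $S^2(Q)$ before. Its ingredients are classical. The use of random signs with fixed magnitudes follows \citet{efron1969}, and the trace identity for quadratic forms already underlies \citet[Proposition~1]{fogarty2018}. A decomposition of a variance estimator into a total sum of squares minus a negligible explained part appears, for completely randomized experiments, in \citet[Proposition~2.1]{chen2026}. The note proceeds as follows:

\begin{itemize}
\item In Section~\ref{sec:design}, we recall the design and derive the post-matching randomization condition. \citet{heng2025} state their confounding assumption in words and treat close matches as exact. We give that assumption a mathematical form and work with exact matches. The later sections use only consistency and the randomization condition, so they apply however that condition is justified.

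\item In Section~\ref{subsec:estimand}, we recall the estimand and write each pair-level estimate as a constant plus a term with a random sign.

\item In Section~\ref{subsec:inference}, we prove the coverage theorem for a fixed number of regressors, using only the first of the three original regularity conditions (no extreme pairs). The proof consists of Lemma~\ref{lem:projection} and the few lines after Theorem~\ref{thm:main}. We then give a finite-sample bound.
\end{itemize}

\section{The Matched DID Design}\label{sec:design}

\subsection{The Matching Design}

There are $N=2I$ units and two periods $t\in\{0,1\}$. Unit $n$ has covariates $\mathbf x_n$, a dose trajectory $\mathbf Z_n=(Z_n^0,Z_n^1)$, potential outcomes $Y_n^t(z)$, and observed outcomes $Y_n^t$. Put $\Delta_n^Z=Z_n^1-Z_n^0$ and $\Delta_n^Y=Y_n^1-Y_n^0$. Let $\mathbf X$ and $\mathbf Z$ collect the covariates and the trajectories.

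The matching rule sees only $(\mathbf X,\mathbf Z)$ and returns a pairing $E$ with probability $m(E\mid\mathbf X,\mathbf Z)$. We consider rules with the following symmetry: if $E$ pairs two units with equal covariates, exchanging their trajectories does not change $m(E\mid\mathbf X,\mathbf Z)$. A pairing fixed in advance has this property. So does optimal non-bipartite matching with either distance of \citet{heng2025} and ties broken uniformly at random, because the exchange only relabels the two units and maps $E$ to itself.

We condition on the selected pairing throughout. The members of pair $i$ are labeled $i1$ and $i2$ in their original order. We assume that they are exactly matched, $\mathbf x_{i1}=\mathbf x_{i2}$ (see Remark~\ref{rem:inexact}), and that $\Delta^Z_{i1}\ne\Delta^Z_{i2}$, as the definition of the estimand requires.

\subsection{The Key DID Condition}

In pair $i$, let $\mathbf z_{i,**}$ and $\mathbf z_{i,*}$ be the trajectories with the larger and the smaller dose change, and call these changes $\Delta^Z_{i,**}$ and $\Delta^Z_{i,*}$. Let $\mathcal Z$ be the set of $2^I$ assignments obtained by exchanging trajectories within pairs. The potential outcome changes are
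\[
\Delta^Y_{ij,**}=Y^1_{ij}(z^1_{i,**})-Y^0_{ij}(z^0_{i,**}),\qquad
\Delta^Y_{ij,*}=Y^1_{ij}(z^1_{i,*})-Y^0_{ij}(z^0_{i,*}).
\]
Let $\mathcal F$ consist of $\mathbf X$ and all these changes.

\begin{assumption}[Consistency]\label{a:consistency}
$Y_n^t=Y_n^t(Z_n^t)$ for every $n$ and $t$.
\end{assumption}

\begin{assumption}[No unmeasured time-varying confounding]\label{a:confounding}
$Y_n^t(z)=g_n^t(z)+u_n$, where the time-invariant term $u_n$ is the only unmeasured confounder. That is, given $\mathcal G=\{\mathbf x_n,g_n^0,g_n^1:n\le N\}$, the trajectories are independent, and $\mathbf Z_n$ has a mass function or density $p(\cdot\mid\mathbf x_n)$ that depends on the unit only through $\mathbf x_n$.
\end{assumption}

\begin{Remark}
Assumption~\ref{a:confounding} is our formalization of Assumption~2 of \citet{heng2025}, together with the independence and exchangeability that they invoke when explaining it. The functions $g_n^t$ are arbitrary, and $u_n$, which is not part of $\mathcal G$, may be related to $\mathbf Z_n$. Their simulation model satisfies this assumption.
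\end{Remark}

\begin{assumption}[Positivity]\label{a:positivity}
$p(\mathbf z_{i,**}\mid\mathbf x_{ij})>0$ and $p(\mathbf z_{i,*}\mid\mathbf x_{ij})>0$ for every $i$ and $j$.
\end{assumption}

The next statement corresponds to Proposition~1 of \citet{heng2025} and includes the independence of their pairs. Its proof is the usual exchange argument for matched studies \citep[Chapter~3]{rosenbaum2002}.

\begin{proposition}[Post-matching randomization]\label{prop:random}
For exactly matched pairs, Assumptions~\ref{a:confounding} and~\ref{a:positivity} imply
\begin{equation}\label{eq:random}
P(\mathbf Z=\mathbf z\mid\mathcal F,\mathcal Z)=2^{-I}\qquad\text{for every }\mathbf z\in\mathcal Z .
\end{equation}
\end{proposition}

\begin{proof}
Given $\mathcal G$, the joint mass function or density of the trajectories and the pairing is $m(E\mid\mathbf X,\mathbf z)\prod_n p(\mathbf z_n\mid\mathbf x_n)$. An exchange within a pair changes neither $m$ nor the product. The expression is therefore constant on $\mathcal Z$, and it is positive there by Assumption~\ref{a:positivity}. Hence $\mathbf Z$ is uniform on $\mathcal Z$ given $(\mathcal G,E,\mathcal Z)$. Since $u_n$ cancels from every potential outcome change, $\mathcal F$ is a function of $(\mathcal G,E,\mathcal Z)$, and \eqref{eq:random} follows by iterated expectation.
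\end{proof}

\begin{Remark}\label{rem:inexact}
\citet{heng2025} also adopt \eqref{eq:random} when $\mathbf x_{i1}\approx\mathbf x_{i2}$. In that case it is an idealization and generally does not hold exactly \citep{guo2023,pimentel2024}. The results below apply unchanged whenever \eqref{eq:random} is adopted. If the actual conditional law of $\mathbf Z$ is within total variation distance $\eta$ of the uniform law, the coverage probability changes by at most $\eta$.
\end{Remark}

\section{Design-based DID Analysis}

From now on, probabilities and expectations are conditional on $(\mathcal F,\mathcal Z)$, and limits are taken along a sequence of finite populations with $I\to\infty$.

\subsection{The Finite-Population Estimand}\label{subsec:estimand}

The sample average DID ratio and its estimator are
\[
\tau=\frac1{2I}\sum_{i=1}^I\sum_{j=1}^2\frac{\Delta^Y_{ij,**}-\Delta^Y_{ij,*}}{\Delta^Z_{i,**}-\Delta^Z_{i,*}},
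\qquad
\widehat\tau=\frac1I\sum_{i=1}^I\widehat\tau_i,
\qquad
\widehat\tau_i=\frac{\Delta^Y_{i1}-\Delta^Y_{i2}}{\Delta^Z_{i1}-\Delta^Z_{i2}} .
\]
By Assumption~\ref{a:consistency}, $\widehat\tau_i$ equals
\[
\widehat\tau_i^{(1)}=\frac{\Delta^Y_{i1,**}-\Delta^Y_{i2,*}}{\Delta^Z_{i,**}-\Delta^Z_{i,*}}
\qquad\text{or}\qquad
\widehat\tau_i^{(2)}=\frac{\Delta^Y_{i2,**}-\Delta^Y_{i1,*}}{\Delta^Z_{i,**}-\Delta^Z_{i,*}},
\]
according to whether unit $i1$ or unit $i2$ receives $\mathbf z_{i,**}$. Put
\[
\mu_i=\tfrac12\big(\widehat\tau_i^{(1)}+\widehat\tau_i^{(2)}\big),\qquad
\nu_i=\tfrac12\big|\widehat\tau_i^{(1)}-\widehat\tau_i^{(2)}\big|,\qquad
\sigma^2=\sum_{i=1}^I\nu_i^2 .
\]
Adding the two potential values shows that $\tau=I^{-1}\sum_i\mu_i$. Under \eqref{eq:random}, the errors $e_i=\widehat\tau_i-\mu_i$ are independent, and $e_i=\pm\nu_i$ with equal probability. With $\bmu=(\mu_1,\dots,\mu_I)^T$ and $\be=(e_1,\dots,e_I)^T$, every assignment satisfies
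\begin{equation}\label{eq:signs}
I(\widehat\tau-\tau)=\sum_{i=1}^I e_i,\qquad \|\be\|^2=\sigma^2 ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. In particular, $\widehat\tau$ is unbiased with variance $\sigma^2/I^2$. We assume that $\sigma>0$, which is implicit in Condition~\ref{c:extreme} below.

\subsection{Design-based Inference}\label{subsec:inference}

Let $Q$ be an $I\times L$ matrix, with $1\le L<I$, that does not vary with the assignment. Let $H_Q=Q(Q^TQ)^{-1}Q^T$ have diagonal entries $h_{ii}$, and let $\mathcal I$ be the identity matrix. The variance estimator is
\[
S^2(Q)=I^{-2}\,v^T(\mathcal I-H_Q)\,v,\qquad v_i=\frac{\widehat\tau_i}{\sqrt{1-h_{ii}}} .
\]
We require only that this expression be defined, meaning that $Q$ has full column rank and every $h_{ii}<1$. For $\alpha\in(0,1)$, put $c=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function, and let
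\[
\mathrm{CI}=\big[\,\widehat\tau-c\,S(Q),\ \widehat\tau+c\,S(Q)\,\big].
\]

\begin{condition}[No Extreme Pairs]\label{c:extreme}
$\rho:=\max_i\nu_i^2/\sigma^2\to0$ as $I\to\infty$.
\end{condition}

This is Condition~1 of \citet{heng2025}, whose $M_i$ equals $2\nu_i$. The following lemma holds for every $I$ and needs no regularity condition.

\begin{lemma}\label{lem:projection}
Under Assumption~\ref{a:consistency} and \eqref{eq:random}, there is a random variable $R\ge0$ such that
\[
I^2S^2(Q)\ge\sigma^2(1-R)\quad\text{for every assignment},\qquad\text{and}\qquad \mathbb E(R)\le(L+1)\rho .
\]
\end{lemma}

\begin{proof}
Let $D=\mathrm{diag}(\sqrt{1-h_{ii}})$, so that $Dv=\bmu+\be$. Let $\Pi$ be the orthogonal projection onto the span $W$ of $\bmu$ and the columns of $DQ$. It is nonrandom and has rank at most $L+1$. Write $H_Qv=Qb$. The entries of $D$ lie in $[0,1]$, and $DQb-\bmu\in W$, so
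\[
I\,S(Q)=\|v-Qb\|\ \ge\ \|D(v-Qb)\|=\|\be-(DQb-\bmu)\|\ \ge\ \|\be-\Pi\be\| .
\]
By Pythagoras' theorem and \eqref{eq:signs}, the square of the right side is $\sigma^2(1-R)$ with $R=\|\Pi\be\|^2/\sigma^2$. The $e_i$ are uncorrelated with mean zero, and $\Pi_{ii}\ge0$, so
\[
\mathbb E(R)=\sum_{i=1}^I\Pi_{ii}\,\frac{\nu_i^2}{\sigma^2}\le\rho\operatorname{tr}\Pi\le(L+1)\rho .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:consistency}--\ref{a:positivity} hold with exactly matched pairs or, more generally, that Assumption~\ref{a:consistency} and \eqref{eq:random} hold. If $L$ is fixed and Condition~\ref{c:extreme} holds, then for every $\alpha\in(0,1)$,
\[
\liminf_{I\to\infty}P(\tau\in\mathrm{CI})\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:random}, \eqref{eq:random} holds in either case. Let $T=\sum_ie_i/\sigma$. By \eqref{eq:signs} and Lemma~\ref{lem:projection},
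\begin{equation}\label{eq:cover}
T^2+c^2R\le c^2\quad\Longrightarrow\quad\tau\in\mathrm{CI}.
\end{equation}
Since $\mathbb E(R)\le(L+1)\rho\to0$, we have $R\to0$ in probability. Next, $\cos x$ and $\exp(-x^2/2)$ have modulus at most one, and both lie between $1-x^2/2$ and $1-x^2/2+x^4/8$. Comparing products factor by factor gives, for every real $s$,
\[
\big|\mathbb E\exp(\mathrm{i}sT)-\exp(-s^2/2)\big|
=\Big|\prod_{k=1}^I\cos\frac{s\nu_k}{\sigma}-\prod_{k=1}^I\exp\Big(-\frac{s^2\nu_k^2}{2\sigma^2}\Big)\Big|
\le\frac{s^4\rho}{8}\to0 .
\]
Thus $T$ converges in distribution to $N(0,1)$. By Slutsky's theorem, the probability of the left side of \eqref{eq:cover} tends to $2\Phi(c)-1=1-\alpha$.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{heng2025}, which takes $\alpha<1/2$ and imposes two further conditions. Their Condition~2 bounds the average fourth powers of $M_i$, $\widehat\tau_i^{(1)}$, and $\widehat\tau_i^{(2)}$, as well as the entries of $Q$. Their Condition~3 requires limits for the averages of $\mu_i^2$, $\nu_i^2$, and $\mu_iq_{il}$, and an invertible $L\times L$ limit for $I^{-1}Q^TQ$. These conditions fix $L$ and give $\max_ih_{ii}=O(1/I)$, so $S^2(Q)$ is defined for large $I$. We need nothing else from them.
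\end{Remark}

The same lemma gives a bound for each $I$. Here we use the Berry--Esseen inequality with the constant of \citet{shevtsova2010}: if $X_1,\dots,X_I$ are independent with mean zero and $\sum_i\mathbb E X_i^2=1$, then $\sup_x|P(\sum_iX_i\le x)-\Phi(x)|\le0.56\sum_i\mathbb E|X_i|^3$.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{a:consistency} and \eqref{eq:random}, for every $I$ and every $\alpha\in(0,1)$,
\[
P(\tau\in\mathrm{CI})\ge1-\alpha-3\sqrt{(L+1)\rho}.
\]
In particular, Theorem~\ref{thm:main} remains true for growing $L$, provided that $L\rho\to0$.
\end{proposition}

\begin{proof}
Let $\delta=\sqrt{(L+1)\rho}$. We may assume that $\delta<1$. By \eqref{eq:cover}, the interval covers $\tau$ if $R\le\delta$ and $|T|\le c\sqrt{1-\delta}$. Markov's inequality gives $P(R>\delta)\le\delta$. Since $\sum_i\nu_i^3/\sigma^3\le\sqrt\rho$ and $\Phi$ is concave on $[0,\infty)$,
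\begin{align*}
P\big(|T|\le c\sqrt{1-\delta}\big)&\ge2\Phi\big(c\sqrt{1-\delta}\big)-1-1.12\sqrt\rho\\
&\ge\sqrt{1-\delta}\,(1-\alpha)-\delta\ \ge\ 1-\alpha-2\delta ,
\end{align*}
where we used $1.12<\sqrt{L+1}$. Subtracting $P(R>\delta)$ completes the proof.
\end{proof}

\section{Discussion}

Under post-matching randomization, the coverage of the matched DID interval rests on two facts. The noise vector has a fixed length, and a fixed subspace of dimension at most $L+1$ captures on average at most a fraction $(L+1)\rho$ of its squared length. The size of the pair-level effects and the values of the regressors play no role, and the bound in Proposition~\ref{prop:finite} is uniform over both. The argument does not identify the limit of $S^2(Q)$. That limit matters for comparing interval lengths across choices of $Q$, but coverage does not require it.

Condition~\ref{c:extreme} cannot simply be deleted from Theorem~\ref{thm:main}, as a paired analogue of \citet[Proposition~4.3(a)]{chen2026} shows. Take $I>4$, $Q=(1,\dots,1)^T$, $\bmu=\mathbf 0$, $\nu_1=\dots=\nu_4=1$, and all other $\nu_i=0$. With probability $1/8$ the four signs agree. In that event $I|\widehat\tau-\tau|=4$ and $I^2S^2(Q)=4(I-4)/(I-1)<4$. The nominal $95\%$ interval therefore has coverage at most $7/8$ for every such $I$.

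\end{document}
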